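# Worst-Case Confusions of Error-Bounded Block Decoders: Thresholds for the Tightness of the Minimum-Distance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Han et al. bound the confusion (undetected error) probability of a decoder with disjoint decision balls in additive white Gaussian noise (AWGN) by placing every wrong codeword at the smallest admissible distance. We study how far this bound can be improved. For $N$ equiprobable codewords in $\mathbb R^n$ and a block error rate of at most $1/2$, let $\Gamma(n,N)$ be the worst-case ratio of the confusion probability to the bound, over codebooks of any energy. We prove that $1-\Gamma$ has exact order $n^{-1/3}+N^2/n^3$ for $300n\le N\le n^{3/2}$, and that $\Gamma=1/2+O(n^{3/2}/N)$ for $n^{3/2}\le N\le n^2/16$. For $N=n^t$ between $n$ and $2^n$, the ratio lies between $e^{-O(t\ln 2t)}$ and $O(e^{-ct})$, with $c>0$ absolute. Hence the bound is asymptotically exact if and only if $N=o(n^{3/2})$, and tight within a constant factor if and only if $N$ is at most polynomial in $n$. The converses cover arbitrary codebooks, and the examples are binary. The same statements hold for the largest fraction of touching pairs in a packing of $N$ congruent balls in $\mathbb R^n$.

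**Index Terms**—Finite blocklength, bounded decoder, undetected error, contact number

## I. Introduction

A receiver that may reject a block can fail in two ways. It can report an erasure, or it can deliver a wrong codeword, which is called a confusion. Upper-layer protocols are mostly designed for the first event, so they need a guarantee on the second.

Han et al. [1] give such a guarantee for the AWGN channel when the decision regions are disjoint balls. With $N$ codewords at mutual distance at least $D_0$, the confusion probability is at most $N-1$ times the pairwise confusion probability at distance $D_0$. They also ask how small a codebook can make the erasure probability at a fixed block error rate (BLER). This is the same as asking how large it can make the confusion probability.

Equality in their bound needs an equidistant codebook, and thus $N\le n+1$ in dimension $n$ [2]. However, this does not tell how much is lost for larger $N$. A single codeword can have exponentially many nearest neighbors, so examining one transmitted codeword at a time gives no improvement for subexponential $N$. Any improvement must come from the fact that the codewords cannot all be in this position at once.

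In this work, we quantify that obstruction for equiprobable codewords and a BLER of at most $1/2$, with the energy left free. The bound stays asymptotically exact far beyond the equidistant range, namely for $N=o(n^{3/2})$ and no further. For $n^{3/2}\ll N\le n^2/16$, it can be improved by a factor of asymptotically exactly two. An unbounded improvement is possible precisely for superpolynomial $N$. For $N=n^t\le 2^n$ and large $t$, we determine the logarithm of the best improvement up to a factor $O(\ln t)$, a gap that we leave open.

Sec. II discusses earlier work and Sec. III fixes the model. Sec. IV develops the geometric bounds and the examples, from which Sec. V derives the main theorems. Sec. VI evaluates some explicit codes, and Sec. VII concludes. The appendices contain the proofs.

## II. Related Works

The trade-off between erasures and undetected errors goes back to Forney [4], and short-blocklength achievability bounds are given in [5]. Andrews and Dolinar [6] analyze the bounded distance decoder for a given code on the AWGN channel. The codebook-independent bound studied here is the confusion upper bound of [1]. The extended version [2] retains its factor $N-1$, and [3] treats quadrature amplitude modulation.

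In geometry, the largest number of touching pairs among $N$ congruent balls is called the contact number. The high-dimensional upper bounds surveyed in [7] rest on the kissing number. Since that number is exponential in $n$ [8], they do not address polynomial $N$. Frankl and Maehara [9] showed that a balanced complete bipartite contact graph needs dimension linear in its size. In the other direction, Karthik C. S. and Manurangsi [10] obtained dense contact graphs from Reed–Solomon codes, and Ashikhmin, Barg and Vlăduţ [11] constructed codes with exponentially many minimum-weight words. We know of no published work that locates the thresholds proved below.

Several of our tools are borrowed.

- The three parts of Lemma 2 are versions of bounds of Balla [12], Levenshtein [13] and Welch [14]. We include short proofs.
- Positivity of tensor moments underlies the linear programming method [15].
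- Lemma 3 is a truncated form of the conformal barycenter [16]. Spielman and Teng [17] used such centering to bound eigenvalues of contact graphs.
- The weights in the proof of Lemma 4 are maximizers for the $p$-spectral radius [18].
- The examples are a Kasami-type code [19], the Kerdock code and the Reed–Solomon code [20], the last used as in [10].

Our contribution lies in the converses, notably the four-point inequality behind Lemma 4, and in matching them with these codes.

## III. Error-Bounded Decoding and Its Worst Case

Let $\mathcal X\subset\mathbb R^n$ consist of $N\ge2$ equiprobable codewords, where $n\ge2$ counts real dimensions. In the notation of [1], $N=M^k$. The noise is $\mathbf w\sim\mathcal N(0,\sigma^2I_n)$. For a BLER $\varepsilon\in(0,1/2]$, the decision radius is
$$R=\sigma F_{\chi_n}^{-1}(1-\varepsilon).$$
The decoder outputs the codeword within distance $R$ of the received vector, and erases if there is none.

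Fix a design distance $D_0\ge2R$, and call $\mathcal X$ *admissible* if its minimum distance is at least $D_0$. The decision balls then overlap only in a null set. With $P_{\rm pair}(D)=P(\|\mathbf w-D\mathbf e_1\|\le R)$, we have
$$P_{\rm con}=\frac1N\sum_{x\ne y}P_{\rm pair}(\|x-y\|),\qquad P_{\rm ers}=\varepsilon-P_{\rm con}.$$
Pairs are always ordered. The bound of [1] is
$$P_{\rm con}\le P_{\rm con}^{\rm UB}\triangleq(N-1)P_{\rm pair}(D_0),$$
with $D_0$ obtained there from the smallest feasible Hamming distance. We study
$$\Gamma(n,N)\triangleq\sup_{\mathcal X\text{ admissible}}\frac{P_{\rm con}}{P_{\rm con}^{\rm UB}} .$$
The infimum of the erasure probability is then $\varepsilon-\Gamma P_{\rm con}^{\rm UB}$. Although $\Gamma$ also depends on $(\varepsilon,\sigma,D_0)$, our estimates do not. The letters $c,C$ denote positive absolute constants, which may change between statements, and all implied constants are absolute.

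Define the *slack* of a pair as $s(x,y)=\|x-y\|^2/D_0^2-1$.

**Lemma 1.** *Every admissible codebook satisfies*
$$\frac{|\{(x,y):s(x,y)=0\}|}{N(N-1)}\le\frac{P_{\rm con}}{P_{\rm con}^{\rm UB}}\le\frac{\sum_{x\ne y}e^{-2ns(x,y)/3}}{N(N-1)} .$$
*Moreover, $\Gamma(n,N)$ is non-increasing in $N$.*

*Proof:* See Appendix A. ∎

Both sides are invariant under scaling. In the geometric arguments we therefore take $D_0^2=2$. A *packing* is a finite subset of $\mathbb R^n$ with all squared distances at least $2$. We write $m=n+1$ and $a_\pm=\max\{\pm a,0\}$, and $J$ denotes the all-ones matrix.

## IV. Bound Analysis

### A. Bounds on the Number of Codewords in a Ball

Let $b(\beta)$ be the largest size of a packing inside a closed ball of squared radius $1+\beta$.

**Lemma 2.** *Let $\beta>0$.*

1. *If $\beta\le m^{-2/3}/4$, then $b(\beta)\le8m$.*
2. *If $1/m\le\beta\le(2m)^{-1/2}$, then $b(\beta)\le8\beta m^2$.*
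3. *If $\beta\le1/5$, then $b(\beta)\le\beta^{-40\beta^2n-3}$.*

*Proof:* See Appendix B. ∎

### B. Upper Bound on the Number of Close Pairs

The codewords may lie at very different distances from their centroid, even when their energies are equal. The next lemma removes this difficulty. It produces centered vectors whose pairwise inner products are at most one, with equality for touching pairs outside a small exceptional set.

**Lemma 3.** *Let $0<\beta\le1$, let $\mathcal Y$ be a packing with $|\mathcal Y|>b(\beta)$, and let $\pi$ be a strictly positive probability vector on $\mathcal Y$. There are a map $u:\mathcal Y\to\mathbb R^m$ and a set $\mathcal B\subset\mathcal Y$ with $|\mathcal B|\le b(\beta)$ such that*
$$\sum_x\pi(x)u(x)=0,\qquad\|u(x)\|^2\le U\triangleq2/\beta,$$
*and $S(x,y)\triangleq\langle u(x),u(y)\rangle$ satisfies, for $x\ne y$,*
$$\mathbf 1\{x,y\notin\mathcal B\}-s(x,y)/\beta\le S(x,y)\le1. \tag{1}$$

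*Proof:* See Appendix C. ∎

Moments of $S$ up to order three suffice for Theorems 1 and 2. For larger codebooks we need the following estimate.

**Lemma 4.** *Let $0<\beta\le1$. If a packing of $N$ points has $pN^2$ pairs of distinct points with slack at most $\beta/100$, then*
$$p\le2\exp\left(-\frac{\ln(N/b(\beta))}{40\ln(4/\beta)}\right).$$

*Proof:* See Appendix D. ∎

The proof reweights the graph of close pairs so that a random walk on it decorrelates quickly. It then compares a product of two copies of the codebook with a reflection of that product. Unless $p$ is small, this comparison forces the endpoints of a three-step walk to stay correlated, which contradicts the reweighting.

### C. Lower Bounds on the Number of Close Pairs

**Lemma 5.** *Let $q,Q$ be powers of two with $2\le q\le Q$, let $L\ge16$ be a power of four, and let $1\le j<q$. There are binary codes with the following parameters, in which every codeword has exactly $A_d$ neighbors at the minimum distance $d$.*

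| Code | Length | Size | $d$ | $A_d$ |
|---|---|---|---|---|
| Kasami type | $Q^2(q-1)$ | $Q^3q$ | $Q(Qq-Q-1)/2$ | $(Q-1)Q^2(q-1)$ |
| Kerdock | $L$ | $L^2$ | $(L-\sqrt L)/2$ | $L(L/2-1)$ |
| Concatenated Reed–Solomon | $q(q-1)$ | $q^{j+1}$ | $(q-j)q/2$ | $(q-1)\binom qj$ |

*If such a code has length at most $n$ and size $N'\ge N$, then $\Gamma(n,N)\ge A_d/(N'-1)$.*

*Proof:* See Appendix E. ∎

These codes are sent by binary phase-shift keying (BPSK), with the energy chosen so that Hamming distance $d$ becomes Euclidean distance $D_0$. For $D_0=2R$, the smallest feasible Hamming distance is then $d$ itself, so the examples apply to the bound of [1] in its original setting.

## V. Sensitivity of the Worst Case to the Codebook Size

### A. Up to $n^{3/2}$ Codewords

**Theorem 1.** *For $300n\le N\le n^{3/2}$,*
$$c\left(n^{-1/3}+\frac{N^2}{n^3}\right)\le1-\Gamma(n,N)\le256\left(n^{-1/3}+\frac{N^2}{n^3}\right).$$
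*The right inequality holds for every $N\ge2$.*

*Proof:* See Appendix F. ∎

The relative loss of the bound thus keeps the order $n^{-1/3}$ until $N$ reaches $n^{4/3}$, and then grows quadratically in $N$.

### B. Between $n^{3/2}$ and $n^2/16$ Codewords

**Theorem 2.** *For every $N\ge2$,*
$$\Gamma(n,N)\le\frac12+C\left(\frac{n^{3/2}}N+\frac1n\right).$$
*For $n\ge16$ and $N\le n^2/16$, we also have $\Gamma(n,N)\ge1/2-4/n$. In particular, $\Gamma=1/2+O(n^{3/2}/N)$ for $n^{3/2}\le N\le n^2/16$.*

*Proof:* See Appendix G. ∎

Kerdock codes are therefore asymptotically worst among all real codebooks of their length and size.

### C. Larger Codebooks

**Theorem 3.** *For $n\le N\le2^n$ and $t=\ln N/\ln n$,*
$$e^{-Ct\ln(2t)}\le\Gamma(n,N)\le C\exp\left(-\frac{c\ln N}{\ln(2n/\ln N)}\right)\le Ce^{-ct/3}.$$

*Proof:* See Appendix H. ∎

**Corollary 1.** *Let $n\to\infty$ and $N=N(n)\ge2$. Then $\Gamma\to1$ if and only if $N=o(n^{3/2})$. Also, $\liminf\Gamma>0$ if and only if $\ln N=O(\ln n)$.*

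*Proof:* Apply Theorems 1 and 3, using monotonicity in $N$ for sizes outside their ranges. ∎

**Corollary 2.** *Theorems 1–3 and Corollary 1 remain true if $\Gamma(n,N)$ is replaced by the largest fraction of pairs at minimum distance among $N$ points in $\mathbb R^n$. For $N\le2^n$, the same holds for binary codes of length $n$ and size $N$.*

*Proof:* By Lemma 1 these fractions are at most $\Gamma$. All our lower bounds use binary codes and count only pairs at exactly the minimum distance. ∎

## VI. Numerical Results

Table I evaluates Lemma 5, including the payloads of 16 and 32 bits considered in [1]. The last column is $A_d/(N-1)$ rounded down. It is a lower bound on $P_{\rm con}/P_{\rm con}^{\rm UB}$ for every $(\varepsilon,\sigma,D_0)$ allowed in Sec. III.

**Table I.** Codes with many closest pairs

| Code | $n$ | $\log_2N$ | $d$ | $A_d$ | Ratio at least |
|---|---|---|---|---|---|
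| Kasami type, $Q=q=4$ | 48 | 8 | 22 | 144 | 0.564 |
| Kasami type, $Q=q=8$ | 448 | 12 | 220 | 3136 | 0.765 |
| Kasami type, $Q=q=16$ | 3840 | 16 | 1912 | 57600 | 0.878 |
| Kerdock | 256 | 16 | 120 | 32512 | 0.496 |
| Reed–Solomon, $q=16$, $j=7$ | 240 | 32 | 72 | 171600 | $3.9\cdot10^{-5}$ |

For 16 bits in 256 dimensions, no bound that uses only the size and minimum distance of the codebook can improve on [1] by more than a factor of 2.02. Our converses have large, unoptimized constants. They identify orders of growth and are not meant for numerical use at these lengths.

## VII. Conclusion and Outlooks

For equiprobable codewords, disjoint decision balls and a BLER of at most $1/2$, we have located the codebook sizes at which the minimum-distance confusion bound ceases to be asymptotically exact, and at which it ceases to be tight within a constant factor. The converses hold at every energy, while the examples choose the energy to match the design distance.

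Two questions remain open. One is the factor $\ln t$ between the exponents in Theorem 3. The other is how far beyond quadratic size the value $1/2$ persists.

## Appendix A: Proof of Lemma 1

The left inequality drops nonnegative terms. For the right one, write $P_{\rm pair}(D)$ as the integral of the noise density at $z+D\mathbf e_1$ over $\|z\|\le R$. Let $D^2=D_0^2(1+s)$ with $s\ge0$. Since $2z_1\ge-D_0\ge-(D+D_0)/2$,
$$\|z+D\mathbf e_1\|^2-\|z+D_0\mathbf e_1\|^2=(D-D_0)(D+D_0+2z_1)\ge\frac{sD_0^2}2\ge2sR^2 .$$
Thus $P_{\rm pair}(D)\le e^{-sR^2/\sigma^2}P_{\rm pair}(D_0)$. As $\varepsilon\le1/2$, the number $R^2/\sigma^2$ is at least the median of $\chi_n^2$. This median exceeds $n-2/3$ [21], which is at least $2n/3$.

Finally, $P_{\rm con}/P_{\rm con}^{\rm UB}$ is an average over pairs of distinct codewords. Passing to a uniformly random subset of any fixed size at least two preserves its expectation. This gives the monotonicity. ∎

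## Appendix B: Proof of Lemma 2

Take $b=b(\beta)$ points in a ball centered at the origin, and map
$$x\mapsto\big(x,\sqrt{1+\beta-\|x\|^2}\big)/\sqrt{1+\beta}.$$
The images are unit vectors in $\mathbb R^m$. Their Gram matrix $G$ has off-diagonal entries at most $\beta/(1+\beta)\le\beta$.

The entrywise $r$-th power of $G$ is positive semidefinite, with trace $b$ and rank at most $\binom{n+r}r$. Summing over all entries $g$ of $G$, we obtain
$$\sum g^r\ge0,\qquad\sum g^{2r}\ge b^2\Big/\binom{n+r}r\qquad(r\ge1). \tag{2}$$

*Part 1.* Suppose $b>8m$, and let $h_i$ be the eigenvalues of $G-\beta J$. At most one is negative, and it is at least $-\beta b$. At most $m$ are positive, and their sum is at least $(1-\beta)b\ge3b/4$. Hence $\sum(h_i-1)_+\ge5b/8$.

The matrix $I-G+\beta J$ has nonnegative entries, so its cube has nonnegative trace. With Hölder's inequality this gives
$$\frac{(5b/8)^3}{m^2}\le\sum_i(h_i-1)_+^3\le(1+\beta b)^3+b\le\left(\frac{27}{512}+\frac1{64}\right)\frac{b^3}{m^2},$$
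a contradiction.

*Part 2.* Put $a=1/(m\beta)$, so that $2\beta\le a\le1$. The polynomial
$$(g-\beta)(g+a)^2=g^3+(2a-\beta)g^2+a(a-2\beta)g-a^2\beta$$
is nonpositive off the diagonal and at most $4$ on it. Summing and using (2) gives
$$4b\ge b^2(a-\beta)/m\ge b^2a/(2m).$$
Thus $b\le8\beta m^2$.

*Part 3.* Put $r=\lceil20\beta^2n\rceil$ and $V=\binom{n+r}r$. Then
$$V\beta^{2r}\le\big(e\beta^2(1+n/r)\big)^r\le(e/25+e/20)^r\le1/4 .$$
For $g\le\beta$ we have $g^{2r}(g+\beta)\le2\beta^{2r+1}$. By (2),
$$\beta b^2/V\le2b+2\beta^{2r+1}b^2\le2b+\beta b^2/(2V).$$
Therefore $b\le4V/\beta\le\beta^{-2r-1}\le\beta^{-40\beta^2n-3}$. ∎

## Appendix C: Proof of Lemma 3

For $v\in\mathbb R^n$ and $\lambda>0$, define
$$a_x=\|x-v\|^2-1,\qquad\ell_x=\frac{\lambda+a_x/\lambda}2,\qquad z_x=\left(x-v,\ \frac{\lambda-a_x/\lambda}2\right)\in\mathbb R^m .$$
Expanding gives
$$\ell_x\ell_y-\langle z_x,z_y\rangle=\frac{a_x+a_y}2-\langle x-v,y-v\rangle=s(x,y), \tag{3}$$
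including the case $s(x,x)=-1$.

Let $\varphi(\ell)=\ell_+/\max\{\ell^2,\beta\}$. This function is continuous, with $0\le\varphi\le\beta^{-1/2}$ and $0\le\ell\varphi(\ell)\le1$. Moreover, $\ell\varphi(\ell)=1$ for $\ell\ge\sqrt\beta$. Its primitive $\Phi(\ell)=\int_0^\ell\varphi$ is nonnegative and tends to infinity as $\ell\to\infty$.

Consider $\Psi(v,\lambda)=\sum_x\pi(x)\Phi(\ell_x)$. On a sublevel set of $\Psi$, all $\ell_x$ are bounded above. For every $v$ some $x$ has $a_x>\beta$, because $|\mathcal Y|>b(\beta)$. For this $x$,
$$\ell_x\ge\max\{\lambda/2,\ \beta/(2\lambda),\ \sqrt{a_x}\}.$$
Hence $\lambda$, $1/\lambda$ and $v$ are bounded on the sublevel set, and $\Psi$ attains its minimum. Fix a minimizer and put $u(x)=\varphi(\ell_x)z_x$.

We have $\nabla_v\ell_x=-(x-v)/\lambda$, and $\partial_\lambda\ell_x$ is the last coordinate of $z_x/\lambda$. So $\nabla\Psi=0$ gives $\sum_x\pi(x)u(x)=0$.

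Let $\mathcal B=\{x:a_x\le\beta\}$, which has at most $b(\beta)$ elements. Outside $\mathcal B$ we have $\ell_x\ge\sqrt{a_x}>\sqrt\beta$. By (3),
$$S(x,y)=\ell_x\varphi(\ell_x)\,\ell_y\varphi(\ell_y)-\varphi(\ell_x)\varphi(\ell_y)\,s(x,y).$$
For $x\ne y$ this yields (1). For $x=y$ it yields $\|u(x)\|^2\le1+1/\beta\le U$. ∎

## Appendix D: Proof of Lemma 4

Write $b=b(\beta)$, $U=2/\beta$ and $\tau=\ln(N/b)/\ln(2U)$. For $\tau\le27$ the claimed bound exceeds one. Otherwise let $j$ be the largest even integer with $j\le\tau-1$. Then $j\ge26$, $j>\tau-3$ and $N\ge b(2U)^{j+1}$.

Since $3^{1/3}e^{3/40}<2$, it suffices to prove
$$p\le3^{1/3}e^{-j/40}. \tag{4}$$
We may assume $p\ge e^{-j/40}$. Then $p^{-11}\le(4/3)^j$, and $\delta\triangleq p^{-11}/N$ satisfies
$$b\,\delta\,U^{j+1}\le(2/3)^j\le10^{-3}. \tag{5}$$

*Step 1: Reweighting.* Let $A(x,y)$ be the indicator that $x\ne y$ and $s(x,y)\le\beta/100$. Maximize
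$$N^{-2}\sum_{x,y}A(x,y)f(x)f(y)\quad\text{subject to}\quad f\ge0,\quad N^{-1}\sum_xf(x)^{11/10}=1.$$
Let $f$ be a maximizer, $\mathcal Y$ its support, and $\Lambda$ the maximum. The constant function shows that $\Lambda\ge p$. The Lagrange condition reads
$$N^{-1}\sum_yA(x,y)f(y)=\Lambda f(x)^{1/10}\qquad(x\in\mathcal Y). \tag{6}$$
By Jensen's inequality, both $f$ and $f^{9/10}$ have average at most one. Hence (6) gives $f\le p^{-10}$.

On $\mathcal Y$ define
$$\pi(x)=\frac{f(x)^{11/10}}N,\qquad K(x,y)=\frac{A(x,y)f(y)}{N\Lambda f(x)^{1/10}} .$$
By (6), $K$ is a Markov kernel. It is reversible with respect to $\pi$, and $\pi(x)\le\delta$ for all $x$.

Let $g$ have $\pi$-mean zero, and replace $f$ by $f(1+\theta g)$ for small $|\theta|$. The objective becomes $\Lambda(1+\theta^2\langle g,Kg\rangle_\pi)$. The squared $L^{11/10}$ norm becomes $1+\theta^2\|g\|_\pi^2/10+o(\theta^2)$. By maximality and homogeneity,
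$$\langle g,Kg\rangle_\pi\le\|g\|_\pi^2/10. \tag{7}$$

*Step 2: Correlations along a walk.* By (5), $|\mathcal Y|\ge1/\delta>b$, so Lemma 3 applies to $(\mathcal Y,\pi)$. Let $x_0,x_1,x_2,x_3$ be a stationary walk with kernel $K$, and put $\rho_i=\mathbb E\,S(x_0,x_i)$.

Consecutive vertices are distinct and have slack at most $\beta/100$. Thus (1) and (5) give
$$\rho_1\ge1-2b\delta-0.01\ge0.98. \tag{8}$$
By reversibility, $\rho_2=\|Ku\|_\pi^2$ and $\rho_3=\langle Ku,K(Ku)\rangle_\pi$. Each coordinate of $Ku$ has mean zero, so (7) gives
$$10\rho_3\le\rho_2. \tag{9}$$

*Step 3: A four-point inequality.* On $\mathcal Y^2$ define a measure $\nu$, of total mass at most one, and vectors $W$ by
$$\nu(x,y)=\frac{f(x)^{9/10}f(y)}{N^2},\qquad W(x,y)=\left(\tfrac{\sqrt3}2u(x),\ \tfrac12u(y)\right).$$
Let $T_r=\sum_{x,y}\nu(x,y)W(x,y)^{\otimes r}$. Then $\|T_r\|^2=\int\zeta^r\,d(\nu\otimes\nu)$, where
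$$\zeta=\tfrac34S(x,x')+\tfrac14S(y,y').$$
If $x\ne x'$ and $y\ne y'$, then $\zeta\le1$, and so $\zeta^j(1+\zeta)\le2$ because $j$ is even. The remaining quadruples have mass at most $2\delta$, and on them $|\zeta|\le U$. Therefore
$$\|T_j\|^2\le\|T_j\|^2+\|T_{j+1}\|^2\le2+4\delta U^{j+1}\le3 .$$

Now take the orthogonal matrix
$$\Omega=\frac12\begin{pmatrix}I_m&\sqrt3I_m\\ \sqrt3I_m&-I_m\end{pmatrix}$$
and define
$$F(x,y,x',y')=\langle W(x,y),\Omega W(x',y')\rangle=\frac{3S(x,x')+3S(x,y')+3S(y,x')-S(y,y')}8 .$$
By the Cauchy–Schwarz inequality,
$$\int F^j\,d(\nu\otimes\nu)=\langle T_j,\Omega^{\otimes j}T_j\rangle\le3. \tag{10}$$

*Step 4: Conclusion.* By the definitions of $\pi$ and $K$, the probability of a walk $(x_0,x_1,x_2,x_3)$ is at most
$$\frac{f(x_0)f(x_1)^{9/10}f(x_2)^{9/10}f(x_3)}{p^3N^4}=\frac{\nu(x_1,x_3)\nu(x_2,x_0)}{p^3}=\frac{\nu(x_1,x_0)\nu(x_2,x_3)}{p^3}.$$
Put $H=(3/p^3)^{1/j}$. Since $j$ is even, (10) and Jensen's inequality show that $F(x_1,x_3,x_2,x_0)$ and $F(x_1,x_0,x_2,x_3)$ both have expectation at most $H$. Explicitly,
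$$9\rho_1-\rho_3\le8H,\qquad3\rho_1+6\rho_2-\rho_3\le8H .$$
By (9), the second inequality implies $3\rho_1+59\rho_3\le8H$. Adding 59 times the first gives $534\rho_1\le480H$. With (8) we obtain $H\ge1.09>e^{3/40}$, which proves (4). ∎

## Appendix E: Proof of Lemma 5

The Kerdock code is distance-invariant with the stated parameters [20, Ch. 15]. For the other two codes, write $q=2^r$ and encode each symbol of $\mathbb F_2^r$ by the binary simplex code. This inner code has length $q-1$, and all its nonzero words have weight $q/2$. Both resulting codes are linear, so it suffices to count the nonzero outer words with the most zero symbols.

*Kasami type.* Fix a surjective $\mathbb F_2$-linear map $\psi:\mathbb F_Q\to\mathbb F_2^r$. For $(a_2,a_1,a_0)\in\mathbb F_Q\times\mathbb F_{Q^2}\times\mathbb F_2^r$, take the outer word
$$\Big(\psi\big(a_2z^{Q+1}+a_1z+a_1^Qz^Q\big)+a_0\Big)_{z\in\mathbb F_{Q^2}} .$$
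If $a_2\ne0$, the argument of $\psi$ equals $a_2(z+a_1^Q/a_2)^{Q+1}+w$, where $w=a_1^{Q+1}/a_2$. It takes the value $w$ once and every other value of $\mathbb F_Q$ exactly $Q+1$ times. The word therefore has $(Q+1)Q/q$ zeros if $a_0\ne\psi(w)$, and $Q$ fewer otherwise.

If $a_2=0$ and $a_1\ne0$, it has $Q^2/q$ zeros. If only $a_0$ is nonzero, it has none. So the largest number of zeros for a nonzero triple is $(Q+1)Q/q<Q^2$, and it is attained by $(Q-1)Q^2(q-1)$ triples. In particular, the encoding is injective.

*Reed–Solomon.* Evaluate the polynomials of degree at most $j$ on $\mathbb F_q$. A nonzero one has at most $j$ roots, and exactly $(q-1)\binom qj$ have $j$ distinct roots.

*The bound on $\Gamma$.* Pad the code with constant symbols to length $n$, and scale its BPSK image to minimum distance $D_0$. By averaging, some subset of size $N$ has at least a fraction $A_d/(N'-1)$ of its pairs at distance $D_0$. Now apply Lemma 1. ∎

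## Appendix F: Proof of Theorem 1

*Right inequality.* Let $N_1=\max\{N,n^{4/3}\}$ and $\kappa=n^3/(64N_1^2)$. If $\kappa<2$, the right side exceeds one. Otherwise choose a power of two $q\in(\kappa/2,\kappa]$, and let $Q$ be the largest power of two with $Q^2q\le n$.

Since $q^3\le n$, we have $Q\ge q$. Moreover, $Q^3q>n^{3/2}/(8\sqrt q)\ge N_1$. The Kasami-type code gives
$$\Gamma\ge(1-1/Q)(1-1/q)\ge1-2/q\ge1-256N_1^2/n^3 .$$

*Left inequality.* The hypotheses imply $n\ge90000$ and $N\ge200m$. Set
$$\beta=\max\left\{\frac{m^{-2/3}}4,\ \frac N{200m^2}\right\}.$$
Part 1 or 2 of Lemma 2, according to which term is larger, gives $b(\beta)\le N/25$. Apply Lemma 3 to an arbitrary admissible codebook with uniform $\pi$. Let $\mathbb E$ denote the average over all $N^2$ pairs. Then
$$\mathbb ES=0,\qquad\mathbb ES^3=\Big\|N^{-1}\sum_xu(x)^{\otimes3}\Big\|^2\ge0. \tag{11}$$

Call a pair *far* if its slack exceeds $\beta/10$, and let $\xi N^2$ be the number of far pairs. Since $n\beta\ge10$, Lemma 1 gives
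$$1-P_{\rm con}/P_{\rm con}^{\rm UB}\ge(1-e^{-2/3})\,\xi .$$
It remains to bound $\xi$ from below, and we may assume $\xi\le1/10$.

At least $0.8N^2$ pairs are off the diagonal, avoid $\mathcal B$ and are not far. On these, $S\ge0.9$ by (1). On all other pairs that are not far, $S\ge-0.1$. Hence $\mathbb ES=0$ forces $\mathbb E[S_-\mathbf 1_{\rm far}]\ge1/2$, and Hölder's inequality gives
$$\xi^2\,\mathbb ES_-^3\ge1/8,\qquad\xi\,\mathbb ES^2\ge1/4. \tag{12}$$

First, (11) and $U\le400m^2/N$ yield
$$\mathbb ES_-^3\le\mathbb ES_+^3\le1+U^3/N=O(n^6/N^4).$$
By (12), $\xi\ge cN^2/n^3$.

Second, regard $S$ as a matrix. It is positive semidefinite, has rank at most $m$, and annihilates the all-ones vector. Let $\lambda_i$ be its eigenvalues on the orthogonal complement of that vector. The matrix $J-S+UI$ has nonnegative entries, and its eigenvalues are $N+U$ and the numbers $U-\lambda_i$. Its cube has nonnegative trace, so
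$$\sum_i(\lambda_i-U)_+^3\le(N+U)^3+NU^3=O(N^3),$$
where we used $U\le8m^{2/3}$. At most $m$ of the $\lambda_i$ are nonzero. Therefore $(\sum\lambda_i^3)^{1/3}\le O(N)+Um^{1/3}=O(N)$, and
$$\mathbb ES^2=N^{-2}\sum_i\lambda_i^2\le N^{-2}m^{1/3}\Big(\sum_i\lambda_i^3\Big)^{2/3}=O(n^{1/3}).$$
By (12), $\xi\ge cn^{-1/3}$. The two bounds on $\xi$ prove the claim. ∎

## Appendix G: Proof of Theorem 2

For the lower bound, take the largest power of four $L\le n$. Then $L>n/4$ and $L^2>N$, and the Kerdock code gives $\Gamma\ge1/2-1/L\ge1/2-4/n$.

For the upper bound, set $\beta=(2m)^{-1/2}$, so that $b(\beta)=O(n^{3/2})$ by Lemma 2. If $N\le b(\beta)$, the claim follows from $\Gamma\le1$. Otherwise apply Lemma 3 with uniform $\pi$, and define
$$h(S)=\frac{(1+S)^2(2-S)}4=\frac{2+3S-S^3}4 .$$
The relations (11) hold again, so $\mathbb Eh(S)\le1/2$. Off the diagonal $h(S)\ge0$, and on it $h(S)\ge-U^3/4$.

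For distinct $x,y\notin\mathcal B$, (1) gives
$$1-h(S)=(1-S)^2(2+S)/4\le(s/\beta)^2 .$$
Consequently, uniformly in $s\ge0$,
$$e^{-2ns/3}\le h(S)+(s/\beta)^2e^{-2ns/3}\le h(S)+O(1/n).$$
At most $2b(\beta)N$ pairs meet $\mathcal B$. Summing over pairs gives
$$\frac1{N^2}\sum_{x\ne y}e^{-2ns(x,y)/3}\le\frac12+\frac{U^3}{4N}+\frac{2b(\beta)}N+O(1/n).$$
Since $U^3=O(n^{3/2})$, multiplying by $N/(N-1)$ and applying Lemma 1 completes the proof. ∎

## Appendix H: Proof of Theorem 3

*Upper bounds.* Put $\varrho=(\ln N)/n\le\ln2$ and $\beta=\varrho/20$. Part 3 of Lemma 2 and the inequality $\varrho\ln(80/\varrho)\le5$ give
$$\frac{\ln(N/b(\beta))}{\ln(4/\beta)}\ge\frac{\ln N}{\ln(80/\varrho)}-\frac{\varrho\ln N}{10}-3\ge\frac{\ln N}{2\ln(80/\varrho)}-3 .$$
Lemma 4 bounds the number of pairs with slack at most $\beta/100$. Every other pair has $e^{-2ns/3}\le N^{-1/3000}$. By Lemma 1 and $N/(N-1)\le2$,
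$$\Gamma\le5\exp\left(-\frac{\ln N}{80\ln(80/\varrho)}\right)+2N^{-1/3000}.$$
Both stated upper bounds follow, since $1\le\ln(2/\varrho)\le3\ln n$.

*Lower bound.* Let $j=\lceil4t\rceil\le5t$, and let $q$ be the largest power of two with $q^2\le n$. For $n\ge16$ we have $q\ge n^{1/4}$. If also $j<q$, the Reed–Solomon example has size $q^{j+1}\ge N$, and
$$\Gamma\ge(q-1)\binom qj q^{-j-1}\ge\tfrac12j^{-j}.$$
In the remaining cases, $n<16$ or $j\ge q$, and hence $n\le(5t)^4$. Choose any $N$ binary words of length $n$ that include two at Hamming distance one, and scale that distance to $D_0$. Then $\Gamma\ge N^{-2}\ge(5t)^{-8t}$. ∎
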